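# Near-Lossless Pruning of Large Ground Sets under Perturbed Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A pruning algorithm shrinks a ground set while keeping a good solution for every budget in a range. In the worst case, no efficient algorithm retains more than a $1-1/e$ fraction of a submodular optimum. We show that this barrier disappears when the costs are slightly perturbed. Our deterministic one-pass algorithm retains a $1-\varepsilon$ fraction of the optimum at every knapsack budget, even for non-monotone or weakly submodular objectives. If the costs are independent with polynomial lower tails, it keeps $O(k)$ elements in expectation, where $k$ is the size of a largest feasible set. For monotone submodular objectives, we prove a matching lower bound on the size and a dichotomy: under every noise law, the best ratio attainable with $O(k)$ elements is either $1$ or $1-1/e$.

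## 1 INTRODUCTION

Choosing features, seed users or documents means finding a valuable set within a budget. When the ground set $\mathcal U$ is too large for the intended solver, one first cuts it down to a set $\mathcal U'$ of candidates. For an objective $f$, a positive modular cost $c$ and a budget $\tau$, write
$$f_\tau(X)=\max\{f(S):S\subseteq X,\ c(S)\le\tau\}.$$

Nath and Kuhnle [11] asked for a small $\mathcal U'$ with $f_\tau(\mathcal U')\ge\alpha f_\tau(\mathcal U)$ over a whole range of budgets. Their algorithm QuickPrune achieves $\alpha=1/24-\varepsilon$ for monotone submodular $f$, provided no optimal element nearly fills the budget. In their experiments it usually loses only a few percent. Kuhnle [10] later proved that polynomially many queries cannot give $\alpha>1-1/e$, even if $\mathcal U'$ may be any multiple of the solution size.

That hard instance hides the optimum among many decoys of exactly equal cost. If costs were slightly random, a large supply of decoys would contain bargains, and a small supply could simply be kept. This suggests the following problem.

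**Problem definition (Pruning with perturbed costs).** An adversary fixes $f$, a largest budget $\kappa_{\max}$, an arrival order, and a cost distribution for each element. The costs are then drawn independently. Let $k=\max\{|S|:c(S)\le\kappa_{\max}\}$. Given the realized costs, produce $\mathcal U'\subseteq\mathcal U$ such that

- $\mathbb E|\mathcal U'|=O(\mathbb E k)$;
- $f_\tau(\mathcal U')\ge\alpha f_\tau(\mathcal U)$ for all $\tau\le\kappa_{\max}$.

The objective $f(S)=|S|$ shows that $\alpha k$ elements may be needed. Our running example is the *$\sigma$-discount model* $c(u)=\hat c(u)X_u^{\sigma}$. Here the nominal costs $\hat c(u)$ are arbitrary and the $X_u$ are uniform on $(0,1]$, so the average discount is less than a $\sigma$ fraction. We ask:

> *Does a little noise in the costs make nearly lossless pruning possible? If so, which noise suffices, and how many elements must be kept?*

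**Contributions.** We introduce NearMiss, which runs threshold greedy and also keeps each element that would have been selected at a lower price. In one pass it achieves $\alpha=1-\varepsilon$ for all budgets up to $\kappa_{\max}$. This holds for monotone $\gamma$-submodular objectives with any $\gamma>0$, and for non-monotone submodular objectives. There is no condition on large elements, and no budget is exceeded. The ratio holds for *every* cost function. Randomness is used only to bound the size.

For monotone submodular $f$ in the $\sigma$-discount model,
$$\mathbb E|\mathcal U'|\le 24\,(64/\varepsilon)^{1/\sigma}\,\mathbb E k .$$
Noise can make $k$ grow with $n=|\mathcal U|$. If optimal solutions are known to have at most $r$ elements, the expected size is also $O_{\varepsilon,\sigma}(r\log(n\kappa_{\max}/\hat c_{\min}))$, which has the form requested in [11].

Two lower bounds, valid for all algorithms with polynomially many queries, complete the answer. First, for $\sigma\le1$ the factor $(\Theta(1/\varepsilon))^{1/\sigma}$ is necessary, even offline and for one budget. Second, if a noise law violates our tail assumption, then no pruned set of expected size $O(\mathbb Ek)$ beats $1-1/e$.

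**Organization.** Sections 1.1 and 1.2 cover earlier work and notation. Section 2 presents the algorithm, Section 3 the lower bounds, and Section 4 some open questions. Supporting proofs are in the appendices.

### 1.1 Related Work

**Pruning with guarantees.** The closest results are those of [10, 11]. Kuhnle [10] proves the barrier $1-e^{-\gamma}$ for $\gamma$-submodular objectives. He also obtains $1/2-\varepsilon$ for non-monotone objectives, with an extra loss from large elements under a knapsack constraint. Our analysis borrows his step of replacing the discarded part of an optimum by a greedy set.

**Streaming.** Hajiaghayi, Mittal and Monemizadeh [7] obtain $1/2-\varepsilon$ in one pass for a monotone objective and a known knapsack budget, storing $O_\varepsilon(k)$ elements. This ratio is optimal for worst-case costs, even with unlimited computation [5]. Under our assumption, exhaustive search on the output of NearMiss gives $1-\varepsilon$ with $O(k)$ stored elements in expectation.

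We use several known devices: geometric thresholds [2], retiring thresholds below the best value found [9], disjoint solutions for non-monotone objectives [1], and giving each element to the solution that gains most [4].

**Beyond the worst case.** For linear objectives with random profits and weights, knapsack *core* algorithms keep the items near the greedy threshold [3, 6]. NearMiss follows this idea, with an adversarial submodular objective. Rubinstein and Zhao [12] perturb the budget and leave the costs fixed; the best approximation ratio then stays bounded away from $1$. Our lower bounds use Vondrák's symmetry construction [14] and a coverage function modeled on Håstad's three-query test [8].

### 1.2 Preliminaries and Notation

The objective $f:2^{\mathcal U}\to\mathbb R_{\ge0}$ is given by a value oracle, and $\Delta(T|S)=f(S\cup T)-f(S)$. We assume that for some $\gamma\in(0,1]$,
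$$\gamma\,\Delta(u|T)\le\Delta(u|S)\qquad\text{whenever } S\subseteq T,\ u\notin T. \tag{1}$$
Fix $\varepsilon\in(0,1)$. We treat two cases together.

- **(M)** $f$ is monotone. Set $\ell=1$.
- **(N)** $f$ is submodular, possibly non-monotone, and $\gamma=1$. Set $\ell=\lceil2/\varepsilon\rceil$.

Let $\eta$ be the power of two in $(\gamma\varepsilon/64,\gamma\varepsilon/32]$, and let $L=4\ell\log_2(2\ell/\gamma)$. A *scale* is a number $s=2^{-j}\kappa_{\max}$ with $j\ge0$ an integer. Let $c_{\min}=\min_uc(u)$, and let $J$ be the number of scales with $s\ge c_{\min}$.

## 2 NEARMISS: PRUNING WITH A VANISHING LOSS

Section 2.1 handles one scale, and Section 2.2 combines the scales. The size bound needs the following assumption: halving a price threshold reduces the chance of meeting it by at most a constant factor.

**Assumption 1 (Doubling costs).** The costs are independent, and each is *$a$-doubling*:
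$$\Pr[c(u)\le2t]\le2^a\Pr[c(u)\le t]\qquad\text{for all }t>0 .$$

The $\sigma$-discount model satisfies this with $a=1/\sigma$. Any non-increasing density on $(0,\infty)$, such as an exponential one or a uniform one on $(0,b]$, satisfies it with $a=1$. The distributions may differ between elements and may depend on $f$. The algorithm knows neither the distributions nor $a$.

The algorithm takes a parameter $r\in\{1,2,\dots,\infty\}$, which bounds the size of the solutions it competes with.

**Theorem 1.** *In cases (M) and (N), NearMiss makes one pass with $O(1+\ell J^2)$ queries per element. Its output satisfies the following.*

1. *For every cost function and every $O\subseteq\mathcal U$ with $c(O)\le\kappa_{\max}$ and $|O|\le r$, some $S\subseteq\mathcal U'$ has $c(S)\le c(O)$ and $f(S)\ge(1-\varepsilon)f(O)$. In particular, $r=\infty$ gives $f_\tau(\mathcal U')\ge(1-\varepsilon)f_\tau(\mathcal U)$ for all $\tau\le\kappa_{\max}$.*
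2. *Under Assumption 1,*
$$\mathbb E|\mathcal U'|\le6L\,\eta^{-a}\min\Big\{\mathbb Ek,\ \frac r\eta\,\mathbb EJ\Big\}.$$

Applied to a prefix of the stream, part 2 also bounds the expected number of elements stored at any given time. In the $\sigma$-discount model with $\hat c_{\min}\le\kappa_{\max}$, we have $\mathbb EJ\le\log_2(2\kappa_{\max}/\hat c_{\min})+O(\sigma\log 2n)$.

### 2.1 Pruning at a Single Scale

Fix a scale $s$. Its task is to supply a replacement for any discarded set of total cost at most $s$.

For each threshold $\lambda\in\{2^j:j\in\mathbb Z\}$, we grow $\ell$ disjoint *chains* $A_{\lambda,1},\dots,A_{\lambda,\ell}$. The set $B$ is the most valuable chain seen so far. A threshold is *live* if $\lambda\ge4f(B)/s$. Since $f(B)$ never decreases, a threshold that is live at the end was live throughout.

When $u$ arrives, let $g_\lambda(u)=\max_i\Delta(u|A_{\lambda,i})$, computed on the current chains. We say that $\lambda$ *accepts $u$ at price $t>0$* if
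$$t\le s/4\qquad\text{and}\qquad g_\lambda(u)\ge\lambda\max\{t,\ \eta s/r\}.$$
This notion does not involve the actual cost of $u$.

> **Algorithm 1** NearMiss-Single: pruning at scale $s$.
>
> 1. Set $B\gets\emptyset$ and $N\gets\emptyset$, and let all chains be empty.
> 2. For each arriving $u$ with $c(u)\le s$:
>    - **Keep.** If some live $\lambda$ accepts $u$ at price $\eta c(u)$, add $u$ to $N$ and let $\rho(u)$ be the largest such $\lambda$.
>    - **Select.** For each live $\lambda$ that accepts $u$ at price $c(u)$, add $u$ to one chain attaining $g_\lambda(u)$.
>    - **Update.** Replace $B$ by a most valuable set among $B$ and the chains.
>    - **Delete.** Remove from $N$ every $v$ whose threshold $\rho(v)$ is no longer live.
> 3. Return $N\cup B$.

Ties are broken by a fixed rule. Only nonempty chains with live thresholds are stored. In the analysis, a chain whose threshold is no longer live keeps its last contents.

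Define the *padded cost* $w(u)=\max\{c(u),\eta s/r\}$, extended additively to sets. From now on, $N$ and $B$ denote the final sets, and $W=f(B)$.

**Theorem 2.** *For every cost function, $c(B)\le s/2$ and the following hold.*

1. *Let $D\subseteq O\subseteq\mathcal U$ satisfy $D\cap N=\emptyset$, $c(D)\le s$ and $|D|\le r$. Then some $A\subseteq N$ has $c(A)\le s/2$ and*
$$f((O\setminus D)\cup A)\ge(1-\varepsilon/2)f(O)-(\varepsilon/2)f(B).$$
2. *Each element $u$ has a downward-closed set of prices $P_u\subseteq(0,\infty)$, determined by the costs of the other elements, with two properties. If $u\in N$, then $\eta c(u)\in P_u$. The set $Z=\{u:c(u)\in P_u\}$ satisfies $w(Z\cup B)\le Ls$.*

#### 2.1.1 Proof of Theorem 2

The propositions below are proved in Appendix A. The first says that chains are cheap.

**Proposition 1.** *Every chain $A$ with threshold $\lambda$ satisfies $w(A)\le\min\{s/2,W/\lambda\}$ at all times. If $\lambda$ is live at the end, then $A\subseteq N$.*

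Next, a discarded element adds very little to any live chain. Hence a chain can stand in for many discarded elements at once.

**Proposition 2.** *Let $\lambda$ be live at the end, and let $O\subseteq\mathcal U$. Some chain $A=A_{\lambda,i}$ has $f(O\cup A)\ge(1-\varepsilon/2)f(O)$. For this chain and any $D$ as in Theorem 2,*
$$f(O\cup A)-f((O\setminus D)\cup A)\le2\eta\lambda s/\gamma .$$

To bound the size, we charge kept elements to selected ones. The difficulty is that lowering one cost can change the rest of the run, including which thresholds survive. We therefore compare $W$ with a quantity that does not depend on the run.

Call $S$ *admissible* if $w(S)\le s/2$ and each of its elements costs at most $s/4$. Let $V$ be the largest value of an admissible set. Let $V^{-u}$ be the largest value of an admissible set avoiding $u$.

**Proposition 3.** *We have $W\le V\le10\ell W/\gamma$. At most one element $u$ has $V^{-u}<\gamma V/2$.*

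*Proof of Theorem 2.* The set $B$ was once a chain, so $c(B)\le w(B)\le s/2$.

For part 1, suppose first that $W>0$. The smallest live threshold has $\lambda<8W/s$, so $2\eta\lambda s/\gamma\le\varepsilon W/2$. Propositions 1 and 2 now give the claim. If $W=0$, all chains are empty and all thresholds are live, and we let $\lambda\to0$.

For part 2, put $\lambda_u=2\gamma V^{-u}/(5\ell s)$. Let $P_u$ consist of the prices at which $u$ is accepted by some $\lambda\ge\lambda_u$ that is live when $u$ arrives. This set is downward closed and does not depend on $c(u)$. If $u\in N$, then Proposition 3 gives
$$\rho(u)\ge\frac{4W}s\ge\frac{2\gamma V}{5\ell s}\ge\lambda_u,$$
so $\eta c(u)\in P_u$.

Each $u\in Z$ joined a chain with threshold at least $\lambda_u$. If $W=0$, then $Z$ is empty, so suppose $W>0$. By Proposition 3, $\lambda_u\ge\lambda_0:=\gamma^2W/(5\ell s)$ for all but one $u\in Z$. The exception has padded cost at most $s/4$.

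At most $1+\log_2(10\ell/\gamma^2)$ thresholds lie in $[\lambda_0,2W/s)$, and each contributes padded cost at most $\ell s/2$. The thresholds $\lambda\ge2W/s$ together contribute at most $\sum_\lambda\ell W/\lambda\le\ell s$. Including $B$,
$$w(Z\cup B)\le\frac s4+\frac s2+\ell s+\frac{\ell s}2\Big(1+\log_2\frac{10\ell}{\gamma^2}\Big)\le Ls.\qquad\blacksquare$$

### 2.2 The Pruning Algorithm: NearMiss

> **Algorithm 2** NearMiss.
>
> 1. Pass each arriving $u$ to the copy of Algorithm 1 for every scale $s\ge c(u)$. Create a copy when it is first needed.
> 2. Return the union $\mathcal U'$ of the outputs.

We choose the scale to match the cost of the *discarded part* of a solution. The discarded elements then pay for their replacement, which is why no condition on large elements is needed.

*Proof of Theorem 1.* **Value.** Let $D=O\setminus\mathcal U'$. If $D=\emptyset$, take $S=O$. Otherwise choose the scale with $s/2<c(D)\le s$, and take $A$ and $B$ from Theorem 2. Both $(O\setminus D)\cup A$ and $B$ lie in $\mathcal U'$ and cost at most $c(O)$. The better of them has value at least
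$$\frac{1-\varepsilon/2}{1+\varepsilon/2}f(O)\ge(1-\varepsilon)f(O).$$

**Size.** Let $N^*$, $B^*$, $Z^*$ and $P_u^*$ be the unions of the corresponding sets over all scales. Condition on every cost except $c(u)$. Then $P_u^*$ is fixed, and it is either empty or an interval with left endpoint $0$. Apply the doubling inequality $\log_2(1/\eta)$ times, taking a limit if the interval is open. This gives
$$\Pr[u\in N^*]\le\Pr[\eta c(u)\in P_u^*]\le\eta^{-a}\Pr[c(u)\in P_u^*]=\eta^{-a}\Pr[u\in Z^*].$$
Remove the conditioning and sum over $u$ to obtain
$$\mathbb E|\mathcal U'|\le\eta^{-a}\,\mathbb E|Z^*|+\mathbb E|B^*|\le2\eta^{-a}\,\mathbb E|Z^*\cup B^*|.$$

The scales sum to $2\kappa_{\max}$, so $c(Z^*\cup B^*)\le2L\kappa_{\max}$. Each element of this set costs at most $\kappa_{\max}/4$. Greedy packing therefore splits it into at most $8L/3+1\le3L$ feasible sets, and $|Z^*\cup B^*|\le3Lk$.

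For finite $r$, every padded cost at scale $s$ is at least $\eta s/r$. Each of the $J$ scales in use thus contributes at most $Lr/\eta$ elements to $Z^*\cup B^*$. This gives the other bound.

**Queries.** A live threshold with a nonempty chain lies in $[4f(B)/s,\ f(B)/c_{\min}]$, for the current $B$. There are at most $J$ such thresholds per scale. With chain values cached, each needs at most $\ell$ queries. The single query $f(\{u\})$ serves all empty chains. $\blacksquare$

## 3 LOWER BOUNDS

In this section the objective is monotone submodular, and there is one budget $\kappa=\kappa_{\max}$. An algorithm is *efficient* if it makes polynomially many queries. It may be randomized and offline, and it may know the cost distributions. It *retains $\alpha$* if $\mathbb Ef_\kappa(\mathcal U')\ge\alpha\,\mathbb Ef_\kappa(\mathcal U)$ on every instance.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\sigma\le1$ and $0<\varepsilon\le c_0$. Every efficient algorithm that retains $1-\varepsilon$ in the $\sigma$-discount model has arbitrarily large instances on which*
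$$\mathbb E|\mathcal U'|\ge(c_0/\varepsilon)^{1/\sigma}\,\mathbb Ek .$$

For a positive random variable $X$, consider costs $c(u)=\hat c(u)X_u$, where $\hat c$ is arbitrary and the $X_u$ are independent copies of $X$. Let $\alpha^*(X)$ be the supremum of the ratios retained by efficient algorithms with $\mathbb E|\mathcal U'|=O(\mathbb Ek)$.

**Theorem 4.** *If $X$ is $a$-doubling for some finite $a$, then $\alpha^*(X)=1$. Otherwise $\alpha^*(X)=1-1/e$.*

### 3.1 Hiding a Symmetric Instance

Let $\psi:2^T\to[0,1]$ be a monotone submodular function on a finite set of *types*, invariant under a permutation group. Its multilinear extension $\Psi(x)$ is the expected value of $\psi$ when each type $i$ is included independently with probability $x_i$. Let $\bar x$ be obtained by averaging $x$ over each orbit. Given disjoint *clusters* $(C_i)_{i\in T}$, put $x(S)_i=|S\cap C_i|/|C_i|$.

**Fact 1** (Vondrák [14, Lemmas 3.1 and 3.2]). *For every $\zeta>0$ there are $\delta>0$ and $\hat\Psi:[0,1]^T\to\mathbb R_{\ge0}$ such that:*

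- *$|\hat\Psi-\Psi|\le\zeta$ everywhere;*
- *$\hat\Psi(x)=\hat\Psi(\bar x)$ whenever $\|x-\bar x\|_\infty\le\delta$;*
- *$f(S)=\hat\Psi(x(S))$ is monotone submodular, for clusters of any common size.*

The last property extends to unequal sizes. Start from a common multiple of the sizes, and merge disjoint bundles of elements into single elements.

For each orbit, we take a pool of elements and split it uniformly at random into equal clusters, one for each type in the orbit. All clusters have size $\Theta(m)$, and $m\to\infty$ with the other parameters fixed. The costs are independent of the split. Call $S$ *$\beta$-balanced* if $\|x(S)-\bar x(S)\|_\infty\le\beta$.

The lemmas of this section are proved in Appendix B.

**Lemma 1.** *For fixed $\beta>0$, the output of an efficient algorithm on $f$ is $\beta$-balanced with probability $1-o(1)$.*

**Lemma 2.** *In the $\sigma$-discount model, suppose a cluster has equal nominal costs and expected total cost $b$. With probability $1-o(1)$, its total cost is $b+o(1)$, and every subset containing a fraction $y$ of it costs at least $by^{1+\sigma}-o(1)$.*

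**Remark.** Noise does not make the maximization problem itself easy. Take the standard instance $\psi(S)=\min\{|S|,1\}$ on $R$ types [14], with clusters of expected cost $1$ and a budget slightly above $1$. The optimum is nearly $1$. By Lemmas 1 and 2, an efficiently found feasible set has value at most $1-(1-R^{-1/(1+\sigma)})^R$, up to an arbitrarily small error. For $R=\lceil1/\sigma\rceil$, this tends to $1-1/e$ as $\sigma\to0$.

### 3.2 Proof of Theorem 3

We construct a function with $R$ perfect solutions. Each consists of *keys*, which provide almost all the value, and one *patch*, which provides the rest. The patches are indistinguishable, so a pruning algorithm must keep a constant fraction of all of them.

The types are the keys $v\in\mathbb F_2^R$ and the patches $i\in\{1,\dots,R\}$. Fix $p\le1/2$. Draw $v,v'$ uniformly and independently, and draw $z\in\mathbb F_2^R$ with independent coordinates that equal $1$ with probability $p$. Put $v''=v+v'+\mathbf 1+z$.

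Let $\psi(S)$ be the probability that $S$ contains one of $v,v',v''$ or a patch $i$ with $z_i=1$. This is a coverage function, and it is invariant under permutations of the $R$ coordinates. Patch $i$ together with the keys $\{v:v_i=1\}$ has value $1$, since $z_i=0$ forces $v_i+v_i'+v_i''=1$.

**Lemma 3.** *Suppose the key fractions $x$ and patch fractions $y$ satisfy $\mathbb E_v x_v^2\le3/5$, $\max_iy_i\le1/2$ and $\sum_iy_i\le1/(2p)$. Then $\Psi(x,y)\le1-p/800$.*

*Proof of Theorem 3.* Set
$$c_0=10^{-8},\qquad p=3200\varepsilon,\qquad\zeta=\varepsilon/4,\qquad R=\big\lfloor(24p)^{-1-1/\sigma}\big\rfloor.$$
Each key cluster has $m$ elements and expected cost $2^{-R}$. Each patch cluster has $M=2^Rm$ elements and expected cost $1/20$. Nominal costs are equal within a cluster, and $\kappa=0.58$.

By Lemma 2, two things hold with probability $1-o(1)$. First, a perfect solution costs $0.55+o(1)$, so $f_\kappa(\mathcal U)\ge1-\zeta$. Second, the fractions $(x,y)$ of every feasible set satisfy
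$$\mathbb E_vx_v^{1+\sigma}+\frac1{20}\sum_iy_i^{1+\sigma}\le\frac35 .$$
Since $\sigma\le1$, this implies $\mathbb E_vx_v^2\le3/5$. By Hölder's inequality, it also implies
$$\sum_iy_i\le12\,R^{\sigma/(1+\sigma)}\le\frac1{2p}.$$
Thus $k\le M+M/(2p)$ on this event. Since $k\le(R+1)M$ always, $\mathbb Ek\le M/p$ for large $m$.

Let $q$ be the probability that $\mathcal U'$ contains fewer than $RM/3$ patch elements. If this happens and $\mathcal U'$ is $1/6$-balanced, every subset of $\mathcal U'$ has $\max_iy_i\le1/2$. Lemmas 1 and 3 give
$$(1-\varepsilon)(1-\zeta)-o(1)\le\mathbb Ef_\kappa(\mathcal U')\le1+\zeta-4\varepsilon q+o(1).$$
Hence $q\le3/8+o(1)\le1/2$. Using $R\ge\frac12(24p)^{-1-1/\sigma}$, we get
$$\mathbb E|\mathcal U'|\ge\frac{RM}6\ge\frac{(24p)^{-1/\sigma}}{288}\cdot\frac Mp\ge(c_0/\varepsilon)^{1/\sigma}\,\mathbb Ek .$$
The law of $k$ does not depend on the split, so some fixed split satisfies the same bound. $\blacksquare$

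### 3.3 Proof of Theorem 4

The doubling case follows from Theorem 1. Also $\alpha^*(X)\ge1-1/e$ for every $X$, because Sviridenko's algorithm [13] efficiently finds a feasible set with that ratio.

Now suppose $X$ is not doubling. The idea is to cancel the noise by offering many copies of each element, so that the cheapest copy has a nearly fixed cost.

Consider an efficient algorithm with $\mathbb E|\mathcal U'|\le C\,\mathbb Ek$. Fix $0<\beta\le1/4$, and set
$$R=\lceil2C/\beta^2\rceil,\qquad\Gamma=2R(1+\ln(1/\beta))/\beta .$$
There is a $t>0$ with
$$q:=\Pr[X\le(1+\beta)t]>\Gamma\Pr[X\le t].$$
Otherwise, iterating the reverse inequality would show that $X$ is doubling. Let $h=\lceil\ln(1/\beta)/q\rceil$.

Apply Fact 1 to $\psi(S)=\min\{|S|,1\}$ on $R$ types, with the full symmetric group, $\zeta=\beta$, and clusters of size $m$. Replace each element by a *group* of $h$ copies, and give a set the value of the groups it meets. The objective remains monotone submodular. All nominal costs are $1$, and $\kappa=(1+\beta)tm$.

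A group contains a copy of cost at most $(1+\beta)t$ with probability at least $1-\beta$. Taking one such copy from every group that has one, within a single cluster, shows that $\mathbb Ef_\kappa(\mathcal U)\ge1-2\beta$.

The number of elements of cost at most $t$ is binomial, with mean at most $Rmhq/\Gamma\le\beta m/2$. A feasible set contains at most $(1+\beta)m$ other elements. Thus $\mathbb Ek\le2m$, and $k\le(1+2\beta)m$ with probability $1-o(1)$.

It follows that $\mathbb E|\mathcal U'|\le\beta^2Rm$. By Markov's inequality, $|\mathcal U'|\le\beta Rm$ with probability at least $1-\beta$. By Lemma 1, applied with groups as elements, the set of groups met by $\mathcal U'$ is $\beta$-balanced with probability $1-o(1)$.

When these events hold, the group fractions of any feasible $S\subseteq\mathcal U'$ satisfy $x_i\le2\beta$ and $\sum_ix_i\le1+2\beta$. Hence
$$f(S)\le1-\prod_i(1-x_i)+\beta\le1-\exp\Big(-\frac{1+2\beta}{1-2\beta}\Big)+\beta .$$
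Since $f\le1+\beta$ always, $\mathbb Ef_\kappa(\mathcal U')\le1-1/e+O(\beta)+o(1)$. The same bound holds for some fixed split. Letting $m\to\infty$ and then $\beta\to0$ finishes the proof. $\blacksquare$

## 4 CONCLUDING REMARKS AND FUTURE DIRECTIONS

With doubling costs, one pass finds a set of expected size $O(k)$ that is nearly lossless for every budget, even though finding the good solutions inside it remains hard. The doubling condition is necessary for this.

The results are theoretical, and we have not run experiments. For small $\sigma$ the size bound is very large, as Theorem 3 shows it must be on some instances. Since the value guarantee is unconditional, one can run NearMiss on any instance and inspect the size afterwards.

Three questions remain. We do not know whether the extra factor of order $\varepsilon^{-1}\log(1/\varepsilon)$ is necessary for non-monotone objectives. The $O(J^2)$ queries per element may be reducible. Finally, several knapsack constraints would need a new argument, since a discarded set need not free budget in the coordinates that its replacement uses.

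## A Proofs for Section 2

*Proof of Proposition 1.* Adding $u$ to $A$ increases its value by at least $\lambda w(u)$. At the end of every iteration we therefore have $\lambda w(A)\le f(A)\le f(B)\le W$, for the current $B$.

An element is added only while $\lambda$ is live, so $w(A)\le s/4$ just before each addition. The new element has padded cost at most $s/4$, because $\eta\le1/4$. Hence $w(A)\le s/2$.

If $\lambda$ accepts $u$ at price $c(u)$, it also accepts $u$ at price $\eta c(u)$. Thus $u$ enters $N$ with $\rho(u)\ge\lambda$, and stays there as long as $\lambda$ is live. $\blacksquare$

*Proof of Proposition 2.* The first claim is immediate in case (M). In case (N), the chains are disjoint, so submodularity and nonnegativity give
$$\sum_{i=1}^{\ell}\Delta(A_{\lambda,i}|O)\ge\Delta\Big(\bigcup_iA_{\lambda,i}\,\Big|\,O\Big)\ge-f(O).$$
Some term is at least $-f(O)/\ell\ge-\varepsilon f(O)/2$.

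Each $u\in D$ costs at most $s$, so it was processed while $\lambda$ was live. If $\lambda$ had accepted $u$ at price $\eta c(u)$, then $u$ would still be in $N$. Since $\eta c(u)\le s/4$, it follows that
$$g_\lambda(u)<\eta\lambda\,(c(u)+s/r).$$
The set $D$ is disjoint from $A\subseteq N$. Add its elements one at a time to $(O\setminus D)\cup A$. By (1), adding $u$ gains at most $g_\lambda(u)/\gamma$. The total gain is at most
$$\frac{\eta\lambda}\gamma\Big(c(D)+\frac{|D|s}r\Big)\le\frac{2\eta\lambda s}\gamma.\qquad\blacksquare$$

*Proof of Proposition 3.* The set $B$ is admissible, so $W\le V$.

Let $O$ be admissible with value $V$, and let $\lambda$ be live at the end. Take the chain $A$ from Proposition 2. By (1),
$$V/2\le f(O\cup A)\le W+\gamma^{-1}\sum_{u\in O\setminus A}g_\lambda(u).$$
If $u$ joined another chain with threshold $\lambda$, then $g_\lambda(u)$ is its gain in that chain. All gains in a chain are positive and sum to at most $W$, so these elements contribute at most $(\ell-1)W$. Every other $u\in O\setminus A$ has $g_\lambda(u)<\lambda w(u)$, so those elements contribute at most $\lambda s/2$. Therefore
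$$V\le\frac2\gamma\Big(\ell W+\frac{\lambda s}2\Big).$$
The infimum of the live thresholds is at most $8W/s$. This gives $V\le2(\ell+4)W/\gamma\le10\ell W/\gamma$.

Suppose two distinct elements $u,v$ have $V^{-u},V^{-v}<\gamma V/2$. Both must lie in $O$. The sets $O\setminus\{u\}$ and $\{u\}$ are admissible, so (1) gives
$$V\le f(O\setminus\{u\})+\gamma^{-1}f(\{u\})\le V^{-u}+\gamma^{-1}V^{-v}<V,$$
a contradiction. $\blacksquare$

## B Proofs for Section 3

*Proof of Lemma 1.* We may assume $\beta\le\delta$. Fix the costs and the algorithm's random bits. Run it against the oracle $S\mapsto\hat\Psi(\bar x(S))$, stopping at its query bound. This oracle depends only on how many elements $S$ takes from each pool. The resulting queries and output are therefore independent of the split.

By Hoeffding's inequality for sampling without replacement, each of these sets fails to be $\beta$-balanced with probability at most $2|T|e^{-\Omega(\beta^2m)}$. There are polynomially many sets, so all are balanced with probability $1-o(1)$. On that event, Fact 1 shows that the run against $f$ is identical. $\blacksquare$

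*Proof of Lemma 2.* By the Glivenko–Cantelli theorem, the empirical quantile function of the variables $X_u^\sigma$ converges uniformly to $t\mapsto t^\sigma$. Uniformly in $y$, the cheapest fraction $y$ of the cluster therefore costs
$$b\,\frac{\int_0^yt^\sigma\,dt}{\int_0^1t^\sigma\,dt}+o(1)=by^{1+\sigma}+o(1).\qquad\blacksquare$$

*Proof of Lemma 3.* Let $\phi(v)=1-x_v$, with mean $\mu$ and variance $\nu$. The hypothesis on $x$ gives $\mu\ge1-\sqrt{3/5}>0.22$. It also gives
$$\nu\le\tfrac35-(1-\mu)^2=\tfrac32\mu^2-\tfrac52\big(\mu-\tfrac25\big)^2\le\tfrac32\mu^2 .$$

Expand $\phi$ in the characters $\chi_I(v)=(-1)^{\sum_{i\in I}v_i}$, and define
$$Q(z)=\mathbb E_{v,v'}\big[\phi(v)\phi(v')\phi(v+v'+\mathbf 1+z)\big]=\sum_I\hat\phi(I)^3\chi_I(\mathbf 1+z).$$
Choose a nonempty $I^*$ that maximizes $\theta=|\hat\phi(I^*)|$, and fix $i\in I^*$. Let $z^{(i)}$ denote $z$ with coordinate $i$ flipped.

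In $Q(z)+Q(z^{(i)})$, every term with $i\in I$ cancels, including that of $I^*$. By Parseval's identity, the remaining nonempty sets have $\sum|\hat\phi(I)|^3\le\theta(\nu-\theta^2)$. Moreover,
$$\theta(\nu-\theta^2)\le\frac2{3\sqrt3}\,\nu^{3/2}\le\frac{\mu^3}{\sqrt2}.$$
Hence, for every $z$,
$$Q(z)+Q(z^{(i)})\ge(2-\sqrt2)\mu^3>\frac1{200}. \tag{2}$$

Put $\omega_j(0)=1-p$ and $\omega_j(1)=p(1-y_j)$. Under independent rounding, the keys $v,v',v''$ are all absent with probability at least $\phi(v)\phi(v')\phi(v'')$; coincidences among them only increase this probability. Thus
$$1-\Psi(x,y)\ge\sum_zQ(z)\prod_j\omega_j(z_j).$$
We have $Q\ge0$, and both $\omega_i(0)$ and $\omega_i(1)$ are at least $p/2$. Pairing $z$ with $z^{(i)}$ and using (2),
$$1-\Psi(x,y)\ge\frac p{400}\prod_{j\ne i}(1-py_j)\ge\frac p{400}\Big(1-p\sum_jy_j\Big)\ge\frac p{800}.\qquad\blacksquare$$
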